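\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Decomposition Property for Queues with Vacations Characterizes the $M^{X}/G/1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single server that alternates between a {\it working mode}, in which customers are served one at a time until none is left, and a general non-anticipating {\it vacation mode}. When the working mode is a stable $M^X/G/1$ queue, the probability generating function of the queue length in the working mode is known to be the product of two terms. One does not depend on the vacation mode, and the other is the equilibrium generating function of the number of customers transferred at the end of a vacation. We strengthen this result to an equivalence. For an arbitrary nonzero arrival process, and an arbitrary sequence of positive service times independent of it, the decomposition holds for every vacation mode if and only if the working mode is a stable $M^X/G/1$ queue. Vacation modes that transfer at most three customers suffice to decide this. For a stable queue with batch renewal arrivals we also obtain an exact formula for every vacation mode, and identify vacation modes for which the product form survives.
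\end{abstract}

\section{Introduction}

A single server moves back and forth between a {\it working mode} and a {\it vacation mode}. In the working mode it serves customers one at a time until the system is empty. The vacation mode is a general system, which may have its own arrivals, services, abandonments and disasters. It ends by handing over $Y\ge1$ customers to the working mode.

Let $\widetilde G_1(z)$ be the steady-state probability generating function (PGF) of the number of customers, conditioned on the working mode. Kleiner, Frostig and Perry \cite[Theorem 1]{KFP} proved that if the working mode is a stable $M^X/G/1$ queue and $E[Y]<\infty$, then
\begin{equation}\label{eq.KFP}
\widetilde G_1(z)=\widetilde P_1(z)\,(B^e(z))^{-1}\,\Psi^e(z).
\end{equation}
Here $\widetilde P_1$ is the PGF of the number of customers in the regular queue (without vacations) given that it is busy, and $B^e$ and $\Psi^e$ are the equilibrium PGFs of the batch size and of $Y$. Thus
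\begin{equation}\label{eq.dec}
\widetilde G_1(z)=L(z)\,\Psi^e(z),
\end{equation}
where the PGF $L$ is the same for all vacation modes. This is what makes the result useful: the two modes can be analyzed separately.

In this paper we drop the distributional assumptions on the working mode and determine exactly when (\ref{eq.dec}) holds. The input is any nonzero counting process, possibly with batches and not necessarily stationary. The service times are positive and independent of the input, but they may depend on each other. We prove that (\ref{eq.dec}) holds for all non-anticipating vacation modes, with some fixed $L$, if and only if the input is compound Poisson, the service times are i.i.d.\ and the queue is stable. The form of $L$ is not prescribed, and constant, lattice and heavy-tailed service times are all covered. We then find the formula that replaces (\ref{eq.KFP}) when the working mode is a stable $GI^X/G/1$ queue.

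Earlier decomposition results fall into two groups, according to whether they concern (i) the number of customers or (ii) the workload and the waiting time.

In group (i), Fuhrmann and Cooper \cite{FC} treat the $M/G/1$ queue with generalized vacations. Shanthikumar \cite{Shanti} allows batches and some forms of balking and reneging. Chang et al.\ \cite{CTCL} consider batch Markovian arrivals, and Chang and Takine \cite{CT} add bulk service. For Markovian arrivals the object that factorizes is a vector PGF, which keeps track of the phase of the input. Our result shows that, with general vacation modes, the scalar form (\ref{eq.dec}) is not available for such an input unless it is compound Poisson.

In group (ii), Doshi \cite{Doshi} decomposes the waiting time in the $GI/G/1$ queue with vacations. Kella and Whitt \cite{KW} and Boxma and Kella \cite{BK} decompose the workload for L\'evy input. Ivanovs and Kella \cite{IK} treat more general processes with secondary jumps, including processes with stationary increments.

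These works give sufficient conditions for a decomposition, and we are not aware of an earlier converse. The question is analogous to anti-PASTA, which asks when only Poisson arrivals see time averages; see Wolff \cite{Wolff}.

Section 2 contains the model and the characterization. Section 3 treats stationary inputs that run without interruption, and renewal inputs.

\section{The Decomposition Result and Its Converse}

\subsection{Model Description}

A cycle begins at time $0$ in the vacation mode. The {\it input} $A=(A(t))_{t\ge0}$ is a right-continuous, nondecreasing, integer-valued process with $A(0)=0$, which is not almost surely identically zero. We write $A(t,u]=A(u)-A(t)$. The service times $S_1,S_2,\dots$ are strictly positive random variables, and their sequence is independent of $A$. Put $\Sigma_k=S_1+\dots+S_k$ and $\Sigma_0=0$. All further randomness of the vacation mode is encoded in a uniform random variable $\xi$, independent of the input and the service times.

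Only three features of the vacation mode matter: its duration $V<\infty$, the number $K\ge 0$ of terms of the sequence $(S_n)$ that it uses up, and the number $Y\ge1$ of customers that it transfers. A vacation with no services, or with its own source of service times, has $K=0$. We call $(V,K,Y)$ a {\it vacation mode} if $E[Y]<\infty$ and, for all $t,k,y$, the event $\{V\le t,K=k,Y=y\}$ is determined by $\xi$, $(A(u))_{u\le t}$ and $S_1,\dots,S_k$.

At time $u$ after the transfer the number of customers is
\[
Q(u)=Y+A(V,V+u]-\max\{n\ge 0:\Sigma_{K+n}-\Sigma_K\le u\}.
\]
The working period ends at the first zero $\cT$ of $Q$. In particular, a batch that arrives at a service completion joins the current working period. Cycles are i.i.d., so if $E[\cT]<\infty$, the renewal reward theorem gives
\begin{equation}\label{eq.G1}
\widetilde G_1(z)=\frac{1}{E[\cT]}\,E\int_0^{\cT}z^{Q(u)}du,\qquad |z|\le1 .
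\end{equation}
The equilibrium PGF of $Y$ is $\Psi^e(z)=E[1+z+\dots+z^{Y-1}]/E[Y]$. For a batch size $B$ with PGF $B(z)$, we define $B^e(z)$ in the same way.

For $t\ge0$ and $k\ge0$, let $\cH_{t,k}$ be the $\sigma$-field generated by $S_1,\dots,S_k$ and the path of $A$ up to time $t+\Sigma_k$. A {\it simple mode} has $K=k$ and $V=t+\Sigma_k$ for constants $t$ and $k$, and an $\cH_{t,k}$-measurable $Y$ with values in $\{1,2,3\}$. A {\it test mode} tosses an independent fair coin to choose between two simple modes. The two may coincide, so every simple mode is a test mode.

\subsection{Decomposition}

\begin{theorem}\label{thm.main}
For the model above the following are equivalent.
\begin{enumerate}
\item[(a)] There is a PGF $L$ such that every vacation mode satisfies $E[\cT]<\infty$ and $\widetilde G_1=L\,\Psi^e$.
\item[(b)] There is a PGF $L$ such that every test mode satisfies $E[\cT]<\infty$ and $\widetilde G_1=L\,\Psi^e$.
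\item[(c)] The input is compound Poisson, with some rate $\lambda$ and batch size $B$, the service times are i.i.d., and $\rho=\lambda E[B]E[S_1]<1$.
\end{enumerate}
In this case $L(z)=\widetilde P_1(z)(B^e(z))^{-1}$.
\end{theorem}

The implication (c)$\Rightarrow$(a) is the theorem of \cite{KFP}; the new part is (b)$\Rightarrow$(c). We first show that (b) forces a linear identity for the arrivals during one service time, conditionally on any history. This identity is a convolution equation in time. Its kernel changes sign, so the theorem of Lau and Rao \cite{LR} for positive kernels does not apply. Indeed, for a fixed $z$ the equation may have infinitely many bounded exponential solutions. We exclude all but one of them by analytic continuation along the zero set of the transform of the kernel, with $z$ allowed to vary.

Fix $t$. Let $J_y^k=J_y^k(z)$ be the integral $\int_0^{\cT}z^{Q(u)}du$ for $(V,K,Y)=(t+\Sigma_k,k,y)$, and let $J^k_0=0$. Suppose that the working period with $y=1$ ends at time $t+\Sigma_\kappa$. Then $\kappa$ is a stopping time of the filtration $(\cH_{t,n})_{n\ge0}$. Since $Q$ moves down by unit steps, on $\{\kappa<\infty\}$ we have
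\begin{equation}\label{eq.split}
J^k_{y+1}=z^yJ^k_1+J_y^\kappa .
\end{equation}
This is the classical splitting into sub-busy periods, also used in \cite[Remark 2]{KFP}. With $v=t+\Sigma_k$ and $X=A(v,v+S_{k+1}]$, splitting at the first service completion gives
\begin{equation}\label{eq.first}
J_1^k=z\int_0^{S_{k+1}}z^{A(v,v+u]}du+J_X^{k+1}.
\end{equation}

\begin{lemma}\label{lem.step}
Assume (b). There is $c\in(0,\infty)$ such that, for all $t\ge 0$, $k\ge0$, $y\ge1$ and $|z|\le1$,
\begin{equation}\label{eq.cond}
E[J_y^k\mid\cH_{t,k}]=cL(z)(1+z+\dots+z^{y-1}).
\end{equation}
The power series $\ell(z)=cL(z)/z$ is not constant, $\ell(1)=c>E[S_1]$, and for $|z|<1$
\begin{equation}\label{eq.step}
(1-z)\,E\Big[\int_0^{S_{k+1}}z^{A(v,v+u]}du\,\Big|\,\cH_{t,k}\Big]
=\ell(z)\big(E[z^{X}\mid\cH_{t,k}]-z\big).
\end{equation}
\end{lemma}

\begin{proof}
For a simple mode $\pi$ put $c_\pi=E[\cT]/E[Y]$ and $D_\pi(z)=E[1+\dots+z^{Y-1}]$. By (b), the expected integral in (\ref{eq.G1}) equals $c_\pi LD_\pi$. Applying (b) to the test mode built from $\pi$ and $\pi'$ gives
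\[
c_\pi D_\pi+c_{\pi'}D_{\pi'}=c''(D_\pi+D_{\pi'})
\]
for some constant $c''$. Both polynomials have constant term $1$. If they differ, they are therefore linearly independent, and $c_\pi=c_{\pi'}$. If they are equal, compare both modes with a third one whose polynomial is different. Hence $c_\pi$ is a constant $c$. Put $h=cL$.

For $F\in\cH_{t,k}$ and $y=1,2$, compare the simple modes with $Y=y+1_F$ and $Y=y$. This gives
\begin{equation}\label{eq.diff}
E[J^k_{y+1}-J^k_y\mid\cH_{t,k}]=h(z)z^y\quad(y=1,2),\qquad E[J_3^k(1)]=3c ,
\end{equation}
where the last equality comes from the mode with $Y=3$. By (\ref{eq.split}),
\[
J_3^k-J_2^k=(z^2-z)J_1^k+(J_2^\kappa-J_1^\kappa).
\]
Each $J$ here is bounded in modulus by $J_3^k(1)$. Applying (\ref{eq.diff}) on each event $\{\kappa=n\}$, we see that the last bracket has conditional mean $h(z)z$ given $\cH_{t,k}$. Hence $E[J_1^k\mid\cH_{t,k}]=h(z)$ for $z\ne0,1$, and by dominated convergence for these two values too. Now (\ref{eq.cond}) follows from (\ref{eq.split}) by induction on $y$. We carry out the induction first for $z=1$, which gives integrability, and then for all $z$.

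Taking $Y=1$ in (b) shows that $L(0)=0$, so $\ell$ is a power series. Since $X$ is $\cH_{t,k+1}$-measurable, (\ref{eq.first}) and (\ref{eq.cond}) give
\[
h(z)=zE\Big[\int_0^{S_{k+1}}z^{A(v,v+u]}du\,\Big|\,\cH_{t,k}\Big]+h(z)\frac{1-E[z^X\mid\cH_{t,k}]}{1-z}.
\]
This rearranges to (\ref{eq.step}), the case $z=0$ following by continuity.

Finally, choose $d>0$ with $P(S_1>2d)>0$, and then $t$ with $P(A(t,t+d]\ge1)>0$. In the mode $(V,K,Y)=(t,0,1)$ we always have $\cT\ge S_1$. With positive probability, $Q\ge2$ on $[d,2d]$ and $\cT>S_1$. Thus $L(z)\not\equiv z$ and $c>E[S_1]$.
\end{proof}

\begin{lemma}\label{lem.rigid}
Let $S$ be a positive random variable. Let $\ell(z)=\sum_{j\ge0}\ell_jz^j$ be nonconstant, with $\ell_j\ge0$ and $E[S]<c:=\ell(1)<\infty$. There are $z_0\in(0,1)$ and numbers $s_0(z)$, $z_0<z<1$, depending only on $\ell$ and the law of $S$, with the following property. Let $(X_t)_{t\ge0}$ be a right-continuous, nondecreasing, integer-valued process with $X_0=0$. If $m_z(t)=E[z^{X_t}]$ satisfies
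\begin{equation}\label{eq.conv}
(1-z)\int_0^\infty m_z(t+u)P(S>u)\,du=\ell(z)\big(E[m_z(t+S)]-z\,m_z(t)\big)
\end{equation}
for all $t\ge0$ and $|z|<1$, then $m_z(t)=e^{-s_0(z)t}$ for all $t\ge0$ and $z_0<z<1$.
\end{lemma}

\begin{proof}
For $\re s\ge0$ put $\beta(s)=E[e^{-sS}]$ and $\alpha(s)=\int_0^\infty e^{-su}P(S>u)du$. Then $1-\beta(s)=s\alpha(s)$, and $\beta$ is Lipschitz with constant $E[S]$.

\medskip\noindent{\it Step 1: a transform identity.}
Let $z<1$ be positive and so close to $1$ that $\ell(z)>E[S]$. Since $m_z$ is nonincreasing, (\ref{eq.conv}) gives
\[
(1-z)(\ell(z)-E[S])\,m_z(t)\le\ell(z)\big(m_z(t)-E[m_z(t+S)]\big).
\]
The integral of the right-hand side over $t\ge0$ is at most $\ell(z)E[S]$. So $m_z$ is integrable, and it dominates $|m_{z'}|$ for $|z'|\le z$. We may therefore define, for $|z|<1$,
\[
\widehat m(s,z)=\int_0^\infty e^{st}m_z(t)dt,\qquad \re s\le0 .
\]
Equation (\ref{eq.conv}) reads $\int m_z(t+u)\mu_z(du)=0$, where
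\[
\mu_z(du)=\ell(z)P(S\in du)-z\ell(z)\delta_0(du)-(1-z)P(S>u)du
\]
is a finite complex measure on $[0,\infty)$. For $\re s\ge0$ put
\begin{align*}
\Phi(s,z)&=\int e^{-su}\mu_z(du)=\ell(z)(\beta(s)-z)-(1-z)\alpha(s),\\
N(s,z)&=\int\!\!\int_0^ue^{-s(u-v)}m_z(v)\,dv\,\mu_z(du).
\end{align*}
Both functions are jointly continuous, holomorphic in $z$, and holomorphic in $s$ for $\re s>0$. They are bounded when $z$ stays in a compact subset of the open unit disc. Multiplying (\ref{eq.conv}) by $e^{st}$ and integrating, we get by Fubini's theorem
\begin{equation}\label{eq.WH}
\Phi(s,z)\,\widehat m(s,z)=N(s,z),\qquad \re s=0,\ |z|<1 .
\end{equation}

From now on $z_*=1-\varepsilon$, where $\varepsilon>0$ is small. How small it must be will depend only on $\ell$ and the law of $S$.

\medskip\noindent{\it Step 2: the zero near the origin.}
Fix $\eta>0$ such that $|\alpha(s)|\ge E[S]/2$ on the half-disc $\{\re s\ge0,\ |s|\le2\eta\}$. We have
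\[
\Phi(s,z_*)=\ell(z_*)(\varepsilon-s\alpha(s))-\varepsilon\alpha(s),
\]
so every zero in the half-disc is $O(\varepsilon)$. As $\varepsilon\to0$, the function $\Phi(\varepsilon v,z_*)/\varepsilon$ tends to $c-E[S]-cE[S]v$, uniformly for bounded $v$ with $\re v\ge0$. The limit has a single zero, which is positive. By Hurwitz's theorem, for small $\varepsilon$ the function $\Phi(\cdot,z_*)$ has exactly one zero $s_0=s_0(z_*)$ in the half-disc. This zero is simple, $\re s_0>0$ and $s_0=O(\varepsilon)$.

In Steps 3 and 4 we prove that for every small $\varepsilon$
\begin{equation}\label{eq.bound}
\sup\left\{\left|\frac{N(s,z_*)}{\Phi(s,z_*)}\right|:\ \re s>0,\ |s|\ge2\eta,\ \Phi(s,z_*)\ne0\right\}<\infty .
\end{equation}

\medskip\noindent{\it Step 3: proof of (\ref{eq.bound}) when $S$ is not constant.}
We use the coordinate $w=1/(1-z)$, which maps the open unit disc onto $\re w>1/2$. Put
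\[
U(s)=\frac1{1-\beta(s)},\qquad H(s)=U(s)-\frac1{cs},\qquad \chi(s,z)=\frac1s\Big(\frac1c-\frac1{\ell(z)}\Big).
\]
Wherever these are defined,
\begin{align}
\Phi(s,z)&=\ell(z)(1-z)(1-\beta(s))\big(H(s)-w+\chi(s,z)\big),\label{eq.fact}\\
\re U(s)&=\frac12+\frac{1-|\beta(s)|^2}{2|1-\beta(s)|^2}.\label{eq.reU}
\end{align}

We choose three constants. If $S'$ is an independent copy of $S$ and $\re u\ge0$, then $1-|\beta(u)|^2\ge\frac12E|e^{-uS}-e^{-uS'}|^2$. Since $S$ is not constant, Fatou's lemma gives $\liminf_{u\to0}(1-|\beta(u)|^2)/|u|^2>0$. By (\ref{eq.reU}) there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq.delta}
\re U(u)\ge\tfrac12+4\delta
\end{equation}
for all small $u\ne0$ with $\re u\ge0$. Next choose $b>1$ such that $|\ell(z)|\ge c/2$ and $|\chi(s,z)|<\delta/2$ whenever $|z|<1$, $|w|\ge b$ and $|s|\ge\eta$. Finally choose $r\in(0,\eta/2)$ such that (\ref{eq.delta}) holds for $|u|=r$ and
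\begin{equation}\label{eq.r}
\frac r{c\eta^2}<\delta,\qquad \frac1{128\,rE[S]}>b+2+\frac1{c\eta}.
\end{equation}

Consider the following relatively open subset of the closed right half-plane:
\[
\Omega=\{s:\ \re s\ge0,\ |s|>\eta,\ \beta(s)\ne1,\ |H(s)|>b+1,\ \re H(s)>\tfrac12+\delta\}.
\]
For $s\in\Omega$, the disc $|w-H(s)|\le\delta$ lies in the region $\{\re w>1/2,\ |w|>b\}$. By (\ref{eq.fact}) and Rouch\'e's theorem, $\Phi(s,\cdot)$ has exactly one zero $z=\zeta(s)$ with $w$ in this disc. This zero is simple, and there is no other zero in the region. The function $\zeta$ is therefore continuous on $\Omega$ and holomorphic in its interior, and so is $N(s,\zeta(s))$. By (\ref{eq.WH}), $N(s,\zeta(s))=0$ at the points of $\Omega$ on the imaginary axis. The reflection principle and the identity theorem now give
\begin{equation}\label{eq.vanish}
N(s,\zeta(s))=0\quad\text{on every component of $\Omega$ that meets the imaginary axis.}
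\end{equation}

Let $s_*=x+i\omega$ satisfy $x>0$ and $|s_*|\ge2\eta$, and put $d=|H(s_*)-1/\varepsilon|$. We assume that $1/\varepsilon>b+4$. If $d\ge1$, then by (\ref{eq.fact})
\[
|\Phi(s_*,z_*)|\ge\frac{c\varepsilon}2\cdot\frac{d/2}{d+1/\varepsilon+1/(c\eta)},
\]
which is bounded below independently of $s_*$. It remains to treat $d<1$. All estimates below are uniform in such $s_*$.

We have $|U(s_*)-1/\varepsilon|\le1+1/(c\eta)$. Hence, for small $\varepsilon$,
\begin{equation}\label{eq.near}
|1-\beta(s_*)-\varepsilon|\le\varepsilon/2 .
\end{equation}
In particular $\beta(x)\ge|\beta(s_*)|\ge1-2\varepsilon$, so $x\to0$ as $\varepsilon\to0$. By the Lipschitz property $\beta(i\omega)\to1$, and so
\begin{equation}\label{eq.period}
\sup_{\re u\ge0}|\beta(i\omega+u)-\beta(u)|\le E|1-e^{-i\omega S}|\le\big(2|1-\beta(i\omega)|\big)^{1/2}\longrightarrow0 .
\end{equation}
Take $\varepsilon\le rE[S]$ so small that $x<r$. Join $s_*$ to the imaginary axis by the horizontal segment to $i\omega+r$, followed by the arc $i\omega+re^{i\phi}$, $0\le\phi\le\pi/2$. On this path $|s|\ge2\eta-x-r>\eta$. We claim that the path lies in $\Omega$.

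On the segment write $s=s_*+v$ and $a=vE[S]$. By (\ref{eq.near}) we have $|1-\beta(s)|\le2(\varepsilon+a)$ and $1-|\beta(s)|\ge\varepsilon/2-a$. Also $1-|\beta(s)|\ge1-\beta(v)\ge a/2$. Averaging the last two bounds with weights $1/4$ and $3/4$ gives $1-|\beta(s)|\ge(\varepsilon+a)/8$. By (\ref{eq.reU}),
\[
\re U(s)\ge\frac1{64(\varepsilon+a)}\ge\frac1{128\,rE[S]},
\]
so $\re H(s)>b+2$ by (\ref{eq.r}).

On the arc write $s=i\omega+u$ with $|u|=r$. Since $|1-\beta(u)|\ge rE[S]/2$, (\ref{eq.period}) gives $|U(s)-U(u)|<\delta$ for small $\varepsilon$. Moreover $|U(u)|\ge1/(rE[S])$ and $\re(1/(cs))\le r/(c\eta^2)$. By (\ref{eq.delta}) and (\ref{eq.r}), $|H(s)|>b+1$ and $\re H(s)\ge1/2+2\delta$. This proves the claim.

By (\ref{eq.vanish}), $N(s_*,\zeta(s_*))=0$. Hence $N(s_*,z)/\Phi(s_*,z)$ is a holomorphic function of $w$ on the closed disc $|w-1/\varepsilon|\le3$. On the boundary of this disc, the last factor in (\ref{eq.fact}) has modulus at least $1$, while $|\ell(z)|\ge c/2$, $|1-z|\ge(3+1/\varepsilon)^{-1}$ and $|1-\beta(s_*)|\ge\varepsilon/2$. Also, $N$ is bounded there independently of $s_*$. The maximum principle gives a bound at the center $z=z_*$ that does not depend on $s_*$. This proves (\ref{eq.bound}).

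\medskip\noindent{\it Step 4: proof of (\ref{eq.bound}) when $S$ is constant.}
Rescale time so that $S=1$; then $c>1$. Now $\mu_z$ is supported on $[0,1]$. So $\Phi$ and $N$ are entire in $s$ and bounded on $\re s\ge-1$, and (\ref{eq.WH}) holds for all $\re s\le0$. The function $\Phi$ extends continuously to $|z|\le1$. As $z\to1$ it tends to $c(e^{-s}-1)$, uniformly on $\re s\ge-1$.

Let $\Delta=\{|z|\le1,\ |1-z|<\varepsilon_0\}$, with $\varepsilon_0<1/2$ small enough that $|\ell|\ge c/2$ on $\Delta$ and that Rouch\'e's theorem gives the following. For $z\in\Delta$, the function $\Phi(\cdot,z)$ has exactly one zero $s_k(z)$, which is simple, in each disc $D_k=\{|s-2\pi ik|<1\}$, $k\in\mathbb Z$. On the rest of $\re s\ge-1$, $|\Phi|$ is bounded below. Each $s_k$ is continuous on $\Delta$ and holomorphic in its interior. For small $\varepsilon$, $s_0(z_*)$ is the zero found in Step 2.

Fix $k\ne0$. The function $\im\ell$ does not vanish identically on the arc $\Delta\cap\{|z|=1\}$. Otherwise $\ell$ would extend holomorphically across the arc by reflection, and $i\ell'(1)$ would be real, whereas $\ell'(1)=\sum_jj\ell_j>0$. Since $\ell(\bar z)=\overline{\ell(z)}$, we can choose $z$ on the arc with $k\im\ell(z)>0$. Write $\ell=\ell(z)$ and $s=s_k(z)=x+iy$; then $y\im\ell>0$. The equation $\Phi(s,z)=0$ reads
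\[
e^{-s}(\ell s+1-z)=z\ell s+1-z .
\]
Taking squared moduli and using $|z|=1$, we obtain
\[
(1-e^{-2x})\,|\ell s+1-z|^2=2|1-z|^2\,(x\re\ell-y\im\ell).
\]
Here $|\ell s+1-z|\ge c$, because $|s|>5$. If $0\le x<1$, the left-hand side is at least $c^2x/2$, and the right-hand side is strictly less than $2\varepsilon_0^2cx\le c^2x/2$. Hence $x<0$.

By continuity, $\re s_k<0$ on a nonempty open subset of the interior of $\Delta$. There $N(s_k(z),z)=0$ by (\ref{eq.WH}). The interior of $\Delta$ is connected, so $N(s_k(z_*),z_*)=0$ for $\varepsilon<\varepsilon_0$. Thus $N(\cdot,z_*)/\Phi(\cdot,z_*)$ is holomorphic in every $D_k$ with $k\ne0$, and by the maximum principle it is bounded there uniformly in $k$. Its only possible pole in $D_0$ is $s_0=O(\varepsilon)$. This proves (\ref{eq.bound}).

\medskip\noindent{\it Step 5: conclusion.}
We finish with the usual Liouville argument of the Wiener--Hopf method. By Step 2 and (\ref{eq.bound}), there is a constant $C$ such that
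\[
g_+(s)=\frac{N(s,z_*)}{\Phi(s,z_*)}-\frac C{s_0-s}
\]
extends to a bounded holomorphic function on $\re s>0$. The function $g_-(s)=\widehat m(s,z_*)-C/(s_0-s)$ is bounded and holomorphic on $\re s<0$. By (\ref{eq.WH}) they have the same limit at each point of the imaginary axis where $\Phi(\cdot,z_*)\ne0$. This is almost every point, since $\Phi(\cdot,z_*)$ is a nonzero bounded holomorphic function on $\re s>0$. By dominated convergence and Morera's theorem, $g_+$ and $g_-$ are restrictions of one bounded entire function. This function vanishes, because $g_-(s)\to0$ as $s\to-\infty$. Uniqueness of Laplace transforms and right-continuity give $m_{z_*}(t)=Ce^{-s_0t}$, and $C=m_{z_*}(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Clearly (a) implies (b).

Assume (b). Fix $t_0\ge0$ and $F\in\cH_{t_0,0}$ with $P(F)>0$. Write (\ref{eq.step}) for $k=0$ at time $t_0+t$, multiply by $1_Fz^{A(t_0,t_0+t]}$ and take expectations. Since $S_1$ is independent of $A$, the function
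\[
m_z(t)=E[z^{A(t_0,t_0+t]}\mid F]
\]
satisfies (\ref{eq.conv}) with $S=S_1$. By Lemmas \ref{lem.step} and \ref{lem.rigid}, $m_z(t)=e^{-s_0(z)t}$ for $z_0<z<1$, whatever $t_0$ and $F$ are. A PGF is determined by its values on an interval, so $A$ has stationary independent increments. Being integer-valued and nondecreasing, it is compound Poisson.

Now let $0<z<1$ and $\theta=\lambda(1-B(z))$, and put $\beta_k(\theta)=E[e^{-\theta S_{k+1}}\mid S_1,\dots,S_k]$. Conditioning (\ref{eq.step}) on $S_1,\dots,S_k$ gives
\[
(1-z)\frac{1-\beta_k(\theta)}{\theta}=\ell(z)(\beta_k(\theta)-z),
\qquad\text{that is,}\qquad
\beta_k(\theta)=\frac{1-z+z\theta\ell(z)}{1-z+\theta\ell(z)} .
\]
Almost surely this holds for all rational $z$, and the corresponding $\theta$ are dense in $(0,\lambda)$. So the conditional law of $S_{k+1}$ is nonrandom and does not depend on $k$, which means that the service times are i.i.d. Finally, (\ref{eq.first}) and (\ref{eq.cond}) at $z=1$ give $c=E[S_1]+c\rho$, so $\rho<1$. This proves (c).

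Assume (c). For completeness we recall the argument of \cite[Remark 2]{KFP}. Apply the strong Markov property of $A$ on each event $\{K=k\}$. It shows that the arrivals after $V$ and the unused service times form a copy of $(A,(S_n))$ that is independent of $Y$. Likewise $E[J_1^k\mid\cH_{t,k}]$ is a nonrandom function $h(z)$, the same for all $t$ and $k$. Its value $h(1)=E[S_1]/(1-\rho)$ is the mean of a busy period started by one customer. By (\ref{eq.split}) and induction, $E[J_y^0]=h(z)(1+\dots+z^{y-1})$. Averaging over $Y$ gives (a) with $L=h/h(1)$. A regular busy period is the case in which $Y$ is distributed as $B$, so $\widetilde P_1=LB^e$.
\end{proof}

\begin{remark}\label{rem.iid}
If the service times are known to be i.i.d., it suffices to assume (b) for test modes with $K=0$. These modes give (\ref{eq.diff}) for $k=0$ and all $t$, and conditioning on $S_1,\dots,S_k$ extends it to all $k$. The rest of the proof uses only (\ref{eq.diff}) and the modes $(t,0,1)$.
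\end{remark}

\begin{remark}
Theorem \ref{thm.main} concerns general vacation modes, which may end at any time and may let $Y$ depend on the past. It makes no claim about narrower classes, such as $N$-policies alone. The last special case of Section \ref{sec.renewal} shows that it is not enough to test all laws of $Y$ at one fixed transfer time.
\end{remark}

\section{Applications}

In this section the service times are i.i.d., distributed as $S$.

\subsection{A stationary input that is never restarted}

So far each cycle had its own copy of the input. Suppose instead that $A$ is a nonzero stationary ergodic input on the whole line, which runs through both modes. Call a policy {\it exponential} if it has the following two properties. The vacation lengths are i.i.d.\ exponential, with some rate $\gamma>0$, and independent of the input and the service times. The number $Y\in\{1,2,3\}$ is a fixed function of a new coin toss and of the arrivals in a window of fixed length that ends at the transfer. Here $\widetilde G_1(z)$ is the long-run average of $z^Q$ over the working time, and $\Psi^e$ is computed from the long-run frequencies of the values of $Y$.

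\begin{corollary}
Assume that a working period started at time $0$ with three customers has finite mean. Then these long-run averages exist for every exponential policy. There is a PGF $L$ such that $\widetilde G_1=L\,\Psi^e$ for all exponential policies if and only if $A$ is compound Poisson.
\end{corollary}

\begin{proof}
Take an independent Poisson process of rate $\gamma$ on the line, and give each point its own coin and its own service times. A point $u$ proposes a working period $[u,u+\cT_u)$, which takes place if the system is in the vacation mode just before $u$. This realizes the policy.

Given $A$, the number of proposals that cover time $0$ is Poisson with mean $\gamma\Lambda$, where $\Lambda=\int_{-\infty}^0P(\cT_u\ge -u\mid A)du$. By stationarity $E[\Lambda]=E[\cT_0]<\infty$. So time $0$ is uncovered with probability $E[e^{-\gamma\Lambda}]>0$. The input and the marked Poisson process are jointly ergodic, since the latter is mixing. Hence uncovered times are unbounded in both directions. At these times the system is in the vacation mode. This determines a stationary version, with which a system started at a finite time eventually coincides.

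Let $F_\gamma$ be the event that the stationary version is in the vacation mode just before $0$. Let $Y$, $\cT$ and $J=\int_0^{\cT}z^{Q(u)}du$ belong to a proposal added at $0$. By the ergodic theorem and the Mecke formula for the Poisson process,
\begin{equation}\label{eq.palm}
\widetilde G_1(z)=\frac{E[J;F_\gamma]}{E[\cT;F_\gamma]},\qquad
\Psi^e(z)=\frac{E[1+\dots+z^{Y-1};F_\gamma]}{E[Y;F_\gamma]} .
\end{equation}

If $A$ is compound Poisson, then $(Y,1_{F_\gamma})$ is independent of the arrivals after $0$ and of the service times of the added point. The decomposition then follows from (\ref{eq.split}) as before.

Conversely, assume the decomposition and let $\gamma\to0$. The law of $(Y,\cT,J)$ does not change, and $P(F_\gamma)\ge E[e^{-\gamma\Lambda}]\to1$. So $\widetilde G_1=L\Psi^e$ remains true when $F_\gamma$ is removed from (\ref{eq.palm}). By stationarity, this is statement (b) for all test modes with $K=0$. Theorem \ref{thm.main} and Remark \ref{rem.iid} complete the proof.
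\end{proof}

\subsection{A $GI^X/G/1$ queue in the working mode}\label{sec.renewal}

By Theorem \ref{thm.main}, (\ref{eq.dec}) cannot hold for all vacation modes when the input is a batch renewal process that is not compound Poisson. We now find what replaces it.

The first batch arrives at time $R\in(0,\infty)$ after the transfer. The joint law of $(Y,R)$ is determined by the vacation mode and is arbitrary, subject to $E[Y]<\infty$. The later interarrival times are i.i.d.\ copies of $\tau>0$, with mean $1/\lambda$, and the batch sizes are i.i.d.\ copies of $B$. These two sequences, the service times and the pair $(Y,R)$ are mutually independent. We assume $0<\rho=\lambda E[B]E[S]<1$. For a positive time $T$, we let $T^e$ have density $P(T>x)/E[T]$.

In the regular first-come first-served queue, let $W$ be the stationary waiting time of the first customer of a batch, and let $I>0$ be an idle period. Let $W_1,\dots,W_\nu$ be the waiting times of the batches in one busy period. Wald's identity and the regenerative formula (see \cite[Chapters VI, VIII and X]{Asm}) give, for bounded measurable $\phi$,
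\begin{equation}\label{eq.cycle}
E[\nu]=\frac{\lambda E[I]}{1-\rho}<\infty,\qquad E\sum_{n=1}^\nu\phi(W_n)=E[\nu]\,E[\phi(W)].
\end{equation}
Let $A_r$ be the input whose first batch arrives at time $r$, and let $I_1,I_2,\dots$ be copies of $I$. Put
\[
f(y,x,r)=\sum_{k=0}^{y-1}E\big[z^{\,y-k+A_r(x+\Sigma_k+S^e)}\big],\qquad
Z_m=\Sigma_Y-R-I_1-\dots-I_m\quad(m\ge0).
\]
Here and in the next theorem, the random elements under one expectation are independent, except for $Y$ and $R$.

\begin{theorem}\label{thm.renewal}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] For every joint law of $(Y,R)$ we have $E[\cT]<\infty$ and $\widetilde G_1(z)=g(z)/g(1)$, where
\begin{equation}\label{eq.g}
g(z)=E[f(Y,0,R)]+\frac{\lambda E[I]}{1-\rho}\sum_{m\ge0}E\big[f(B,Z_m+W,\tau);\,Z_m\ge0\big].
\end{equation}
\item[(ii)] If $R$ is independent of $Y$ and distributed as $I^e$, then $\widetilde G_1=L\,\Psi^e$, where
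\begin{equation}\label{eq.L}
L(z)=(1-\rho)E[f(1,0,I^e)]+\lambda E[S]\,E[f(B,W+S^e,\tau)].
\end{equation}
\item[(iii)] Let $S$ be exponential, and let $R$ have a fixed law and be independent of $Y$. If (\ref{eq.dec}) holds with one PGF $L$ for all laws of $Y$, then $R$ is distributed as $I^e$.
\end{enumerate}
\end{theorem}

The proof combines two classical devices. Customers are counted as in the distributional form of Little's law \cite{HN}, and the random walk of waiting times is cut at its ladder epochs \cite[Chapter VIII]{Asm}.

\begin{proof}
(i) Serve in order of arrival. Consider a group of $y$ customers whose service starts at time $x$ after their arrival, and suppose that the next batch comes at time $r$ after their arrival. While member $k+1$ is in service, the system contains $y-k$ members of the group and all later arrivals. So the expected integral of $z^Q$ over the services of the group is $E[S]f(y,x,r)$. The transferred customers therefore contribute $E[S]E[f(Y,0,R)]$.

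The waiting times of the later batches form a random walk that starts at $\Sigma_Y-R$ and has increments distributed as $\Sigma_B-\tau$. A batch belongs to the working period if the walk has not yet become negative. This event and the waiting time of the batch are independent of its size, its service times and the subsequent arrivals. So each visit of the walk to a level $x$, before it becomes negative, contributes $E[S]E[f(B,x,\tau)]$.

Cut the walk at its strict descending ladder epochs. The pieces start at the levels $Z_0,Z_1,\dots$. Given $Z_m$, the piece starting there is distributed as $(Z_m+W_1,\dots,Z_m+W_\nu)$, and it belongs to the working period exactly when $Z_m\ge0$. By (\ref{eq.cycle}), $E\int_0^{\cT}z^{Q(u)}du=E[S]g(z)$. The renewal function
\[
M(x)=\sum_{m\ge0}P(R+I_1+\dots+I_m\le x)
\]
is $O(1+x)$, even when $R$ is replaced by $0$. Hence $\sum_mP(Z_m\ge0)<\infty$, and $E[\cT]=E[S]g(1)<\infty$.

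(ii) Now the points $R+I_1+\dots+I_m$ form a stationary renewal process. For $Y=1$ we get $\sum_mP(Z_m\in dx)=P(S>x)dx/E[I]$ on $x\ge0$. Then (\ref{eq.g}) becomes $g=L/(1-\rho)$, with $L$ as in (\ref{eq.L}) and $L(1)=1$.

At the end of this working period, the time to the next arrival is $-Z_m$, for the first $m$ with $Z_m<0$. This is the overshoot of the stationary renewal process over the independent level $S_1$, so it is again distributed as $I^e$. It is independent of the unused interarrival times, batch sizes and service times. Thus all $y$ sub-busy periods of a working period started by $y$ customers have the same law. As in (\ref{eq.split}), the expected integral for $y$ customers is $1+\dots+z^{y-1}$ times that for one customer. Averaging over $Y$ proves (ii).

(iii) Let $S$ have rate $\mu$. Applying the first paragraph of the proof of Lemma \ref{lem.step} to $Y=1$, $Y=y$ and their mixture shows that the mean working period is proportional to $y$. By (\ref{eq.g}) at $z=1$, $E[M(\Sigma_y)]=Cy$ for a constant $C$. Multiplying by $q^{y-1}$ and summing gives
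\[
\int_0^\infty M(x)\mu e^{-\mu(1-q)x}dx=\frac{C}{(1-q)^2},\qquad0<q<1 .
\]
Hence $M(x)=C\mu x$. In terms of transforms, $E[e^{-sR}]=C\mu(1-E[e^{-sI}])/s$, so $R$ is distributed as $I^e$.
\end{proof}

\noindent{\large{\bf Special cases:}}
\begin{enumerate}
\item {\it Poisson arrivals.} Here $\tau$, $I$, $I^e$ and $R$ are all exponential with rate $\lambda$, and $R$ is independent of $Y$. So (ii) applies to every vacation mode, and to the regular queue. This gives (\ref{eq.KFP}).

\item {\it An arrival clock that stops during vacations.} Then $R$ is the residual time left by the previous working period. Suppose that the numbers transferred are i.i.d.\ and independent of the input and the service times. The proof of (ii) shows that the law of $I^e$ is stationary for $R$, and in this stationary regime (ii) applies. Related decompositions for processes with secondary jumps are given in \cite{IK}.

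\item {\it Single arrivals, $B=1$.} The counting in the proof of (i), together with (\ref{eq.cycle}), gives $\widetilde P_1(z)=E[f(1,W,\tau)]$. We claim that
\begin{equation}\label{eq.single}
L(z)=E[f(1,W,\tau^e)] .
\end{equation}
For imaginary $s\neq0$ let $a=E[e^{s\tau}]$, $\beta=E[e^{-sS}]$ and $\varphi=E[e^{-sW}]$. Telescoping $e^{-sW_n}$ over a busy period gives $E[\nu]\varphi\,(1-\beta a)=1-E[e^{sI}]$. Hence
\[
(1-\rho)E[e^{sI^e}]+\rho E[e^{-s(W+S^e-\tau)}]
=\frac{\lambda\varphi}{s}\big((\beta a-1)+(1-\beta)a\big)=E[e^{-s(W-\tau^e)}].
\]
Since $f(1,x,r)$ depends only on $x-r$, (\ref{eq.single}) follows from (\ref{eq.L}).

\item {\it Formula (\ref{eq.KFP}) without Poisson arrivals.} Let $B=1$ and let $S$ be exponential with rate $\mu$. Put $\theta=\mu-\lambda$. Choose a non-exponential $\tau$ with mean $1/\lambda$ and $E[e^{-\theta\tau}]=\rho$. For example, add to the exponential density a small, nonzero, bounded, compactly supported function orthogonal to $1$, $x$ and $e^{-\theta x}$. Then $E[e^{-\theta\tau}]=1-\theta/\mu$, so the $GI/M/1$ sojourn time $W+S^e$ is exponential with rate $\theta$. Thus $P(A_r(W+S^e)>n)=e^{-\theta r}\rho^n$ for $n\ge0$. Since $E[e^{-\theta\tau^e}]=\lambda(1-\rho)/\theta=\rho=E[e^{-\theta\tau}]$, (\ref{eq.single}) gives $L=\widetilde P_1$. For this input, (\ref{eq.KFP}) holds for every law of $Y$, provided that $R$ is independent of $Y$ and distributed as $I^e$. By Theorem \ref{thm.main} it nevertheless fails for some test mode.
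\end{enumerate}

\end{document}
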